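# ON THE OPTIMAL CONVERGENCE ORDER OF A MODIFIED TRUST REGION METHOD FOR NONLINEAR EQUATIONS WITH LOSS OF DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hölderian error bounds arise naturally when the linearized equation can be solved only with a loss of derivatives. We study such equations in Hilbert scales under tame estimates of Nash–Moser type, and give a trust region method that takes $m$ steps with each Jacobian. Suppose that the Jacobian is Hölderian continuous of order $v$, that one derivative is lost, and that the initial residual is small together with $s+1$ derivatives. If $sv>1$ and the radius parameter is large enough, the method converges to a possibly nonisolated solution with an explicit R-order $p>1$. For $v=1$, no deterministic method with the same pattern of evaluations has a higher worst-case order. For $v=m=1$ and an integer $s\ge2$, this optimal order is the positive root of $p^s=p^{s-1}+\dots+p+1$. If $sv<1$, such methods are at best linearly convergent in the worst case.

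*2020 Mathematics Subject Classification.* 65J15, 47J07, 65K05, 90C30.

*Key words and phrases.* Nonlinear equations, modified trust region method, Hölderian error bound, Nash–Moser iteration, optimal convergence order.

## 1. Introduction

We are concerned with the nonlinear equation
$$F(x)=0. \tag{1}$$
We write $J(x)$ for the Jacobian, $X^*$ for the solution set, and $F_k=F(x_k)$, $J_k=J(x_k)$.

For systems in $\mathbb R^n$, Fan [6] studied a trust region method whose radius $\mu_k\|F_k\|^\delta$ tends to zero. Fan and Lu [7] added a second step with the same Jacobian, in the manner of Shamanskii [18]. Ma and Fan [13] analyzed this modified method when $J$ is Hölderian continuous of order $v$ and the Hölderian error bound
$$c\cdot\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma \tag{2}$$
holds near a solution. They obtained the order
$$\delta\gamma v+\delta^2\gamma^2(1+v),\qquad\text{provided that}\quad \frac1{\gamma(1+v)}<\delta<\gamma. \tag{3}$$
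In particular, their result requires
$$\gamma(1+v)>1. \tag{4}$$
Related results for Levenberg–Marquardt and proximal Newton methods are given in [1, 12, 20].

Two questions remain. For which problems does an exponent $\gamma<1$ satisfying (4) really occur, and what is the best order attainable for them? At an isolated solution, (4) and the validity of (2) on a full neighbourhood force the Jacobian to be injective [1, Proposition 1]. The situation is different when solving the linearized equation loses derivatives, as in small divisor problems and isometric embedding. There, an inequality like (2) follows by interpolation, but only for smooth residuals. Newton's method may use up the available smoothness in finitely many steps.

To describe these problems, let $X_t$ and $Y_t$ $(t\ge0)$ be real Hilbert scales. That is, $X_t$ is the domain of $\Lambda^t$ for a self-adjoint operator $\Lambda\ge I$ on $X_0$, with norm $\|x\|_t=\|\Lambda^tx\|_0$, and similarly for $Y_t$. We index the scales so that $F$ loses no smoothness and solving the linearized equation loses one unit. A loss of $\ell$ units is reduced to this case by replacing $\Lambda$ with $\Lambda^\ell$. The starting point is the origin.

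**Definition 1.1.** Let $s>0$ and $0<v\le1$. We say that $F$ is *$(s,v)$-tame* if there exist $0\le a<s$, $0<b\le1$ and $\kappa\ge1$ such that the following hold on $U=\{x\in X_a:\|x\|_a<b\}$.

(i) $F:U\to Y_0$ is continuous, and it restricts to a continuously differentiable map from $U\cap X_{s+1}$ to $Y_{s+1}$.

(ii) For $x,y\in U\cap X_{s+1}$, $h\in X_{s+1}$ and $1\le t\le s+1$,
$$\begin{aligned}\|(J(x)-J(y))h\|_t\le{}&\kappa\|x-y\|_0^v\big(\|h\|_t+(\|x\|_t+\|y\|_t)\|h\|_0\big)\\&+\kappa\big(\|x-y\|_t^v+\|x-y\|_t\big)\|h\|_0.\end{aligned} \tag{5}$$

(iii) For $x\in U\cap X_{s+2}$ and $g\in Y_{s+2}$, there exists $h\in X_{s+1}$ with $J(x)h=g$ and
$$\|h\|_t\le\kappa\big(\|g\|_{t+1}+\|x\|_{t+1}\|g\|_1\big),\qquad0\le t\le s+1. \tag{6}$$

For $v=1$, these are tame estimates of the usual Nash–Moser type (cf. [8]). The Jacobian need not be injective, so the solutions need not be isolated. A simple illustration, of the kind considered in [15], is $F(u)=u+uu'-f$ on the circle, with $X_t=H^{t+1}$, $Y_t=H^t$, $f\in H^{s+1}$ and $s>1$.

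For such maps, the distance to a solution is controlled by $\|F(x)\|_1$ (see Theorem 2.7), and
$$\|F(x)\|_1\le\|F(x)\|_0^{\gamma}\,\|F(x)\|_{s+1}^{1-\gamma},\qquad\gamma=\frac s{s+1}.$$
With this $\gamma$, condition (4) reads $sv>1$.

The existence theory goes back to Nash [16] and Moser [14, 15]. Hörmander [10] and Baldi and Haus [2] obtained sharp regularity of the solution, and Ekeland and Séré [5] dispensed with second order estimates. Jerome [11] used Nash–Moser smoothing in a numerical Newton method. Regularizing Levenberg–Marquardt and trust region methods were studied under tangential cone conditions in [3, 9], and lower complexity bounds for Gauss–Newton methods in [21]. The rapidly convergent Nash–Moser schemes usually fix a convenient order, such as $3/2$, and then require enough smoothness to sustain it. To our knowledge, the best order for a given smoothness has not been determined.

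We determine it for $v=1$. Let $m\ge1$ be the number of steps per Jacobian, and put
$$r=\lceil s/m\rceil,\qquad w_1=\dots=w_{r-1}=m,\qquad w_r=s-(r-1)m.$$
If $sv>1$, there is a unique $p>1$ such that
$$v\sum_{i=1}^rw_i\,p^{-i}=1. \tag{7}$$
Our results are the following.

- If $F$ is $(s,v)$-tame, $sv>1$ and $\|F(0)\|_{s+1}$ is small, then a modified trust region method with scaled norms and a sufficiently large radius parameter converges with R-order at least $p$ (Theorem 3.2).
- If $v=1$ and $s>1$, no deterministic method with the same pattern of evaluations has a higher worst-case order, even on quadratic maps (Theorem 4.3).
- If $sv<1$, no such method is faster than linear in the worst case (Theorem 4.4). So (4) marks the threshold for superlinear convergence for every $v$.

The table gives some values for $v=1$. Its last row is for orientation only, since the theorem of [13] does not cover these equations.

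| $s$ | 2 | 3 | 4 | 6 | $\to\infty$ |
|---|---|---|---|---|---|
| optimal order, $m=1$ | $(1+\sqrt5)/2$ | 1.839 | 1.928 | 1.984 | 2 |
| optimal order, $m=2$ | 2 | $1+\sqrt2$ | $1+\sqrt3$ | 2.920 | 3 |
| supremum of (3) for $\gamma=s/(s+1)$ | no admissible $\delta$ | 1.195 | 1.459 | 1.814 | 3 |

The numbers in the first row are familiar from interpolation methods with memory [19]. Here they have a different origin. Each step trades one unit of smoothness for one small factor, so the residual is bounded by the product of the last $s$ factors.

Section 2 presents the algorithm and proves its local convergence. Section 3 derives its order, and Section 4 proves the lower bounds. Section 5 contains concluding remarks.

## 2. The algorithm and local convergence

The function $t\mapsto\|x\|_t$ is nondecreasing and log-convex; we refer to the latter property as interpolation. For $N\ge1$, let $P_N$ be the spectral projection of $\Lambda$ on $[1,N]$. Then
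$$\|P_Nx\|_t\le N^{t-t'}\|x\|_{t'}\quad(t\ge t'),\qquad\|(I-P_N)x\|_t\le N^{t-t'}\|x\|_{t'}\quad(t\le t'). \tag{8}$$
The same notation is used in $Y_t$. The projections appear only in the proofs.

The following assumption is in force in Sections 2 and 3.

**Assumption 2.1.** $F$ is $(s,v)$-tame with $sv>1$, and the radius parameter satisfies $\mu\ge\mu_0:=2\kappa\sqrt{s+4}$.

Increasing $a$ preserves Definition 1.1, so we may suppose that $a\ge\lceil s\rceil-1$. Then
$$\|x\|_t\le1\quad\text{for all }x\in U\text{ and all integers }0\le t<s. \tag{9}$$

We use a separate radius for each norm. At the $k$-th iteration, put
$$\varepsilon_k=\|F_k\|_1,\qquad\eta_k=\varepsilon_k^v,\qquad B_k=\max\{\|F_k\|_{s+1},\ \|x_k\|_s,\ \eta_k\|x_k\|_{s+1}\},$$
and, for $0\le j\le m$ and $t\ge0$,
$$\Delta_{k,j}(t)=\max\big\{\eta_k^{\,j}\,\|F_k\|_{\min\{t+j,\,s\}+1},\ B_k\eta_k^{\,s-t}\big\}. \tag{10}$$
Let $T=\{0,1,\dots,\lfloor s\rfloor\}\cup\{s\}$ and $T^+=T\cup\{\lfloor s\rfloor+1,\ s+1\}$. These sets have at most $s+2$ and $s+4$ elements, respectively. For a residual $g\in Y_{s+1}$ and a step $d\in X_{s+1}$, define the Hilbert norms
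$$|g|_{k,j}^2=\sum_{t\in T}\frac{\|g\|_{t+1}^2}{\Delta_{k,j}(t)^2},\qquad|d|_{k,j}^2=\sum_{t\in T^+}\frac{\|d\|_t^2}{\Delta_{k,j}(t)^2}.$$

**Algorithm 2.2.** (The scaled modified trust region algorithm)

*Step 0.* Given $m$, $s$, $v$ and $\mu$, set $x_1=0$ and $k:=1$.

*Step 1.* If $F_k=0$, stop. Otherwise compute $J_k$ and the radii (10), and set $y_{k,0}=x_k$.

*Step 2.* For $j=0,\dots,m-1$, let $d_{k,j}$ be any solution of
$$\min_{d\in X_{s+1}}\ |F(y_{k,j})+J_kd|_{k,j+1}^2\qquad\text{s.t.}\quad|d|_{k,j}\le\mu\,|F(y_{k,j})|_{k,j}, \tag{11}$$
and set $y_{k,j+1}=y_{k,j}+d_{k,j}$.

*Step 3.* Set $x_{k+1}=y_{k,m}$ and $k:=k+1$, and go to Step 1.

Problem (11) has a solution, because it minimizes a continuous convex function over a closed ball of a Hilbert space. In periodic Sobolev spaces it is an ordinary trust region subproblem whose scalings are diagonal in the Fourier basis. The algorithm does not need the solutions $h$ of Definition 1.1(iii). Our analysis is local, so no ratio test is included.

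In the next four lemmas we fix $k$ and suppose that
$$x_k\in U\cap X_{s+1},\qquad0<\varepsilon_k\le1,\qquad\tau_k:=B_k\varepsilon_k^{sv-1}\le1. \tag{12}$$
We drop $k$ from $\varepsilon_k$, $\eta_k$, $B_k$, $\Delta_{k,j}$, $|\cdot|_{k,j}$, $y_{k,j}$ and $d_{k,j}$. Note that $\varepsilon\le\eta\le1$. Interpolation gives
$$\|x_k\|_t\le B\eta^{s-t},\qquad s\le t\le s+1. \tag{13}$$

**Lemma 2.3.** *Each $\Delta_j(t)$ is nondecreasing in $t$, and the following hold.*

(a) *$\Delta_0(0)=\varepsilon$. Also $\Delta_j(t)\ge B\eta^{s-t}$, with equality if $t+j\ge s$.*

(b) *$\Delta_{j+1}(t)=\eta\Delta_j(t+1)\le\Delta_j(t)$ for $j<m$.*

(c) *$\Delta_0(t)\Delta_j(0)\le\varepsilon\Delta_j(t)$.*

(d) *$\Delta_0(t)\le\varepsilon^{1-t/s}B^{t/s}$ for $0\le t\le s$.*

**Proof.** The monotonicity is clear from (10). Part (a) follows from $B\eta^s=\tau_k\varepsilon\le\varepsilon$ and $\|F_k\|_{s+1}\le B$.

Let $\psi(t)=\log\big(\Delta_0(t)/(B\eta^{s-t})\big)$. On $[0,s]$ it is the maximum of zero and a convex function, and it vanishes for $t\ge s$. A nonnegative convex function on $[0,s]$ that vanishes at $s$ is nonincreasing, and its extension by zero is convex. Hence $\psi$ is nonincreasing and $\Delta_0$ is log-convex on $[0,\infty)$.

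Since $\Delta_j(t)=\eta^j\Delta_0(t+j)$, the monotonicity of $\psi$ gives (b). Log-convexity gives $\Delta_0(t)\Delta_0(j)\le\Delta_0(0)\Delta_0(t+j)$, which is (c). It also gives (d), because $\Delta_0(s)=B$. $\square$

The next lemma bounds the error caused by reusing the Jacobian.

**Lemma 2.4.** *Let $R\ge1$, and let $x\in U\cap X_{s+1}$ satisfy $\|x-x_k\|_t\le R\Delta_0(t)$ for all $t\in T^+$. Then, for $0\le j<m$ and $h\in X_{s+1}$,*
$$|(J(x)-J_k)h|_{j+1}\le6\kappa\sqrt{s+2}\,R^2\,|h|_j.$$

**Proof.** We may take $|h|_j=1$. Let $t-1\in T$, so that $t\in T^+$. Then $\|h\|_0\le\Delta_j(0)$, $\|h\|_t\le\Delta_j(t)$ and $\|x-x_k\|_0^v\le R\eta$.

If $t<s$, then $\|x\|_t+\|x_k\|_t\le2$ by (9). If $t\ge s$, then $\|x\|_t+\|x_k\|_t\le(2+R)\Delta_j(t)$ by (13) and Lemma 2.3(a). Since $\Delta_j(0)\le\min\{1,\Delta_j(t)\}$, in both cases
$$(\|x\|_t+\|x_k\|_t)\|h\|_0\le3R\Delta_j(t).$$
Next, $\Delta_0(t)/\varepsilon\ge1$ and $\varepsilon\le\eta$, so Lemma 2.3(c) gives
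$$\big(\|x-x_k\|_t^v+\|x-x_k\|_t\big)\|h\|_0\le2R\eta\,\frac{\Delta_0(t)}{\varepsilon}\,\Delta_j(0)\le2R\eta\Delta_j(t).$$
Inserting these bounds in (5), we obtain
$$\|(J(x)-J_k)h\|_t\le6\kappa R^2\eta\Delta_j(t)=6\kappa R^2\Delta_{j+1}(t-1).$$
Summing over $t-1\in T$ gives the result. $\square$

We now show that the trust region contains a good step. This comparison step is obtained by smoothing both the point and the right-hand side, as in [10, 16]. Put $C_0=\sqrt{s+2}\,(1+6\kappa\mu_0)$.

**Lemma 2.5.** *For $0\le j<m$ and $g\in Y_{s+1}$, there exists $h\in X_{s+1}$ such that*
$$|h|_j\le\mu_0|g|_j,\qquad|g+J_kh|_{j+1}\le C_0|g|_j.$$

**Proof.** By homogeneity we may take $|g|_j=1$. Let $N=1/\eta$ and $z=P_Nx_k\in U\cap X_{s+2}$. Let $h$ be a solution of $J(z)h=-P_Ng$ given by Definition 1.1(iii).

Fix $t\in T^+$. We have $\|P_Ng\|_{t+1}\le\Delta_j(t)$. This is immediate for $t\in T$, and for $t>s$ it follows from (8) and $\|g\|_{s+1}\le\Delta_j(s)=B$.

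We also have $\|z\|_{t+1}\|g\|_1\le\Delta_j(t)$. For $t+1<s$, this follows from (9) and $\|g\|_1\le\Delta_j(0)$. For $t+1\ge s$, it follows from $\|z\|_{t+1}\le B\eta^{s-t-1}$ and $\|g\|_1\le\Delta_j(0)\le\eta$. Thus (6) gives $\|h\|_t\le2\kappa\Delta_j(t)$, and so $|h|_j\le\mu_0$.

Now write
$$g+J_kh=(I-P_N)g+(J_k-J(z))h.$$
By (8), $\|(I-P_N)g\|_{t+1}\le B\eta^{s-t}\le\Delta_{j+1}(t)$ for $t\in T$. By (8) and (13), $\|z-x_k\|_t\le B\eta^{s-t}\le\Delta_0(t)$ for $0\le t\le s+1$. So Lemma 2.4 applies to the second term with $R=1$, and $|g+J_kh|_{j+1}\le C_0$. $\square$

Let $\beta_k=\varepsilon_k^{1-a/s}B_k^{a/s}$.

**Lemma 2.6.** *There is a constant $C_1\ge1$, depending only on $s,m,\kappa,\mu$, with the following property. If (12) holds and $\|x_k\|_a+C_1\beta_k<b$, then the $k$-th iteration is well defined, $x_{k+1}\in U\cap X_{s+1}$, and*
$$\|x_{k+1}-x_k\|_t\le C_1\Delta_{k,0}(t),\qquad t\in T^+, \tag{14}$$
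$$\|F_{k+1}\|_{t+1}\le C_1\Delta_{k,m}(t),\qquad t\in T. \tag{15}$$

**Proof.** Define $R_0=\sqrt{s+2}$, $R_{j+1}=2C_0(1+\mu)^3R_j^3$ and $C_1=R_m$. We show by induction that $y_j\in U\cap X_{s+1}$ and
$$\|y_j-x_k\|_t\le R_j\Delta_0(t)\quad(t\in T^+),\qquad|F(y_j)|_j\le R_j.$$
This is true for $j=0$ by (10). Suppose that it holds for some $j<m$. The vector $h$ of Lemma 2.5 for $g=F(y_j)$ is feasible in (11). Hence
$$|d_j|_j\le\mu|F(y_j)|_j,\qquad|F(y_j)+J_kd_j|_{j+1}\le C_0|F(y_j)|_j. \tag{16}$$
Since $\Delta_j\le\Delta_0$, every point $y$ of the segment $[y_j,y_{j+1}]$ satisfies
$$\|y-x_k\|_t\le(1+\mu)R_j\Delta_0(t),\qquad t\in T^+.$$
Interpolation between $t=0$ and $t=s$ gives $\|y-x_k\|_a\le C_1\beta_k$, so the segment lies in $U$. We may therefore write
$$F(y_{j+1})=F(y_j)+J_kd_j+\int_0^1\big(J(y_j+\theta d_j)-J_k\big)d_j\,d\theta.$$
By (16) and Lemma 2.4,
$$|F(y_{j+1})|_{j+1}\le C_0R_j+C_0(1+\mu)^2R_j^2\cdot\mu R_j\le R_{j+1}.$$
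This completes the induction, and the case $j=m$ gives (14) and (15). $\square$

**Theorem 2.7.** *Under Assumption 2.1, there exists $\rho_0\in(0,1)$, depending only on $s,v,m,a,b,\kappa,\mu$, such that the following holds if $\rho:=\|F(0)\|_{s+1}\le\rho_0$. Algorithm 2.2 is well defined. Either it stops at a solution $x^*$ of (1), or $\{x_k\}$ converges to a solution $x^*$ in $X_t$ for every $t<s$. Moreover, with $C_2=1+C_1$,*
$$\varepsilon_{k+1}\le\varepsilon_k/2,\qquad B_k\le C_2^{k-1}\rho,\qquad\|x_k-x^*\|_0\le2C_1\|F_k\|_1. \tag{17}$$

**Proof.** Suppose that the hypotheses of Lemma 2.6 hold at iteration $k$. Since $s>1$, (15) and Lemma 2.3(b), (d) give
$$\varepsilon_{k+1}\le C_1\eta_k\Delta_{k,0}(1)\le C_1B_k^{1/s}\varepsilon_k^{1+v-1/s}=C_1\tau_k^{1/s}\varepsilon_k. \tag{18}$$
By (14) and interpolation,
$$\|x_{k+1}-x_k\|_t\le C_1\varepsilon_k^{1-t/s}B_k^{t/s},\qquad0\le t\le s. \tag{19}$$

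Choose $\bar\tau\in(0,1]$ so small that $\theta=C_1\bar\tau^{1/s}$ satisfies
$$\theta\le\tfrac12,\qquad C_2\theta^{sv-1}\le\tfrac12,\qquad C_2\theta^{1-a/s}\le\tfrac12.$$
If $\tau_k\le\bar\tau$, then $\varepsilon_{k+1}\le\theta\varepsilon_k$, and so $\eta_{k+1}\le\eta_k$. Using (15) with $t=s$ and (14) with $t=s$ and $t=s+1$, we obtain $B_{k+1}\le C_2B_k$. Consequently $\tau_{k+1}\le\tau_k/2$ and $\beta_{k+1}\le\beta_k/2$.

At the start, $\varepsilon_1\le B_1=\rho$, $\tau_1\le\rho^{sv}$ and $\beta_1\le\rho$. Take $\rho_0$ with $\rho_0^{sv}\le\bar\tau$ and $2C_1\rho_0<b$. By induction and (19), as long as the algorithm has not stopped, we have $\tau_k\le2^{1-k}\bar\tau$ and
$$\|x_k\|_a+C_1\beta_k\le C_1\sum_{l\le k}\beta_l\le2C_1\rho<b.$$
So Lemma 2.6 applies at every iteration, and the first two inequalities in (17) hold.

If the algorithm does not stop, then $\varepsilon_{k+1}/\varepsilon_k\to0$ by (18). Since $B_k$ grows at most geometrically, the right-hand side of (19) is summable for each $t<s$. The limit $x^*$ satisfies $\|x^*\|_a\le2C_1\rho<b$, and $F(x^*)=0$ by continuity. Summing (19) with $t=0$ gives the last inequality in (17). $\square$

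The subproblem entered the proof only through (16). By Lemma 2.5, the Levenberg–Marquardt step that minimizes $|F(y_j)+J_kd|_{j+1}^2+|d|_j^2$ satisfies (16) with both constants replaced by $(\mu_0^2+C_0^2)^{1/2}$. So Theorem 2.7 and the results of Section 3 also hold for this variant, which requires no knowledge of $\kappa$.

## 3. Convergence rate of the algorithm

Inequality (18) uses only the lowest and the highest norm of the residual, and it yields the order $1+v-1/s$. We obtain more by following the residual through the intermediate norms. In this section we suppose that $\rho\le\rho_0$ and that the algorithm does not stop.

**Lemma 3.1.** *With $C_3=C_1C_2$, we have*
$$\varepsilon_k\le C_3^{\,k}\prod_{i=1}^r\varepsilon_{k-i}^{\,vw_i},\qquad k>r. \tag{20}$$

**Proof.** We prove by downward induction on $i=r,\dots,1$ that
$$\|F_{k-i+1}\|_{(i-1)m+1}\le C_1^{\,r-i+1}C_2^{\,k}\prod_{l=i}^r\eta_{k-l}^{\,w_l}. \tag{21}$$
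The number $t=(i-1)m$ is an integer smaller than $s$, so $t\in T$. By (15), the left-hand side of (21) is at most $C_1\Delta_{k-i,m}(t)$. By (17), $B_{k-i}\le C_2^k$.

If $i=r$, then $t+m\ge s$. Lemma 2.3(a) gives $\Delta_{k-r,m}(t)=B_{k-r}\eta_{k-r}^{w_r}$, which proves (21).

If $i<r$, then $t+m=im<s$ and
$$\Delta_{k-i,m}(t)=\max\big\{\eta_{k-i}^{\,m}\|F_{k-i}\|_{im+1},\ B_{k-i}\,\eta_{k-i}^{\,w_i+\dots+w_r}\big\}.$$
For the first entry we use (21) with $i+1$ in place of $i$. For the second we use $\eta_{k-i}\le\eta_{k-l}$ for $l\ge i$. This proves (21), and the case $i=1$ gives (20). $\square$

Let $p$ be given by (7). Here and in Section 4, put
$$q=\frac{1+p}2,\qquad\vartheta=v\sum_{i=1}^rw_iq^{-i}-1. \tag{22}$$
Since $1<q<p$, we have $\vartheta>0$.

**Theorem 3.2.** *Under Assumption 2.1, there exists $\rho_1\in(0,\rho_0]$, depending only on $s,v,m,a,b,\kappa,\mu$, such that if $\rho=\|F(0)\|_{s+1}\le\rho_1$, then the iterates of Algorithm 2.2 satisfy*
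$$\|F_k\|_1\le\rho^{\,p^{k-r}/2},\qquad\|x_k-x^*\|_0\le2C_1\,\rho^{\,p^{k-r}/2},\qquad k\ge1. \tag{23}$$
*Moreover, $\{x_k\}$ converges to $x^*$ with R-order at least $p$ in $X_t$ for every $t<s$.*

**Proof.** Let $A=\log(1/\rho)/(2p^r)$. Choose $\rho_1$ so small that $A\vartheta q^k\ge k\log C_3$ for all $k\ge1$ whenever $\rho\le\rho_1$. We claim that
$$\log(1/\varepsilon_k)\ge A(p^k+q^k).$$
For $k\le r$, this follows from $\varepsilon_k\le\rho$. For $k>r$, induction with (20), (7) and (22) gives
$$\begin{aligned}\log(1/\varepsilon_k)&\ge Av\sum_{i=1}^rw_i(p^{k-i}+q^{k-i})-k\log C_3\\&=A(p^k+q^k)+A\vartheta q^k-k\log C_3\ \ge\ A(p^k+q^k).\end{aligned}$$
The claim and (17) imply (23). For $t<s$, (19) gives
$$\|x_k-x^*\|_t\le C_1\sum_{l\ge k}C_2^{\,l}\exp\big(-(1-t/s)Ap^l\big).$$
This is at most $\exp(-cp^k)$ for some $c>0$ and all large $k$. $\square$

Two consequences of (7) describe the value of smoothness and of Jacobian reuse. Comparison with geometric series gives
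$$0<1+mv-p\le mv\,p^{-\lfloor s/m\rfloor}.$$
Hence, as $s$ grows, $p$ approaches Shamanskii's order $1+mv$ for nonsingular systems exponentially fast. On the other hand, $p\le sv$, with equality exactly when $m\ge s$. So taking more than $\lceil s\rceil$ steps with one Jacobian does not increase $p$.

The constants in (23) do not depend on the scales. The bound is therefore uniform over any family of finite dimensional systems that satisfy Definition 1.1 with the same constants.

## 4. Optimality of the convergence rate

We compare Algorithm 2.2 with the following class of methods.

**Definition 4.1.** An *$m$-step method* is a deterministic procedure that works in rounds $i=1,2,\dots$. In each round it names at most $\omega$ points of $X_{s+1}$, where $\omega$ is fixed, and it receives the values of $F$ at these points. In the rounds
$$i_k=(k-1)m+1,\qquad k=1,2,\dots,$$
it also receives the full Jacobians at these points. The points may depend in any way on all earlier answers. The iterate $x_k$ is one of the points named in round $i_k$. A method that stops is regarded as repeating its last iterate.

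There is no restriction on memory or on the work between rounds. Algorithm 2.2, with any fixed rule for choosing among solutions of (11), is an $m$-step method with $\omega=1$. A scheme that evaluates $F$ at $x_k$ and $J$ at a smoothed copy of $x_k$ is a $1$-step method with $\omega=2$.

In this section, $X_t=Y_t$ is the space of real sequences with $\|x\|_t^2=\sum_{n\ge1}n^{2t}x(n)^2<\infty$. Up to equivalent norms, this is the Sobolev scale on the circle. Orthogonality refers to the inner product $\langle\cdot,\cdot\rangle$ of $X_0$.

Given positive integers $M_k$ with $M_{k+1}\ge2M_k$, let $V_k$ be the space of sequences supported in $[M_k,2M_k)$. These spaces are mutually orthogonal in every $X_t$, and
$$\dim V_k=M_k,\qquad M_k^t\|x\|_0\le\|x\|_t\le(2M_k)^t\|x\|_0\quad(x\in V_k). \tag{24}$$
Let $D$ be the operator that equals $M_k^{-1}I$ on each $V_k$ and equals $I$ on the orthogonal complement of these spaces.

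Our examples are built from orthonormal vectors $u_{k,i}\in V_k$, $1\le i\le n_k$. We call $i$ the *level* of $u_{k,i}$. The vectors are selected by the resisting oracle argument of Nemirovsky and Yudin [17] (see also [4]).

**Lemma 4.2.** *Let $M_k\ge(\omega+1)n_k$ for all $k$, and let $F$ be given by a formula in the vectors $u_{k,i}$. Suppose that, whenever $x$ is orthogonal to all vectors of level at least $i$, the answer at $x$ in round $i$ depends only on $x$ and the vectors of level at most $i$. Then, for any given $m$-step method, the vectors can be chosen so that, for every $i$, the points named in round $i$ are orthogonal to all vectors of level at least $i$.*

**Proof.** After the points of round $i$ have been named, choose, for each $k$ with $n_k\ge i$, a unit vector $u_{k,i}\in V_k$ orthogonal to $u_{k,1},\dots,u_{k,i-1}$ and to all points named so far. This imposes at most $\omega i+i-1<M_k$ linear conditions, so it is possible.

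The vectors chosen later will also be orthogonal to these points. By the hypothesis, the answers of round $i$ are therefore already determined, and they agree with those of the final map $F$. They determine the points of round $i+1$, and the construction continues. $\square$

**Theorem 4.3.** *Let $s>1$, $v=1$ and $m\ge1$, and let $p$ be given by (7). For every $m$-step method and every $\rho>0$, there is a quadratic map $F$ with the following properties.*

(a) *$F$ is $(s,1)$-tame with $a=1$, $b=1/8$ and $\kappa=2^{2s+5}$, and $\|F(0)\|_{s+1}\le\rho$.*

(b) *$F$ has a unique zero $x^*$, and $x^*\in U\cap X_s$.*

(c) *For some constant $C>0$, the iterates of the method satisfy*
$$2\|F(x_k)\|_1\ge\|x_k-x^*\|_0\ge\exp(-Cp^k),\qquad k\ge1.$$

**Proof.** *Step 1: the map.* Put
$$\sigma=2^{-s-1}\min\{\rho,1/8\},\qquad C_4=(m+1)\log2+\log(1/\sigma)+s.$$
With $q$ and $\vartheta$ as in (22), and a constant $A>0$, define
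$$L_k=A(p^{k+r}-q^{k+r})\quad(k\ge1-r),\qquad M_k=\lceil\exp L_{k-r}\rceil\quad(k\ge1).$$
The sequence $\{L_k\}$ is positive, and its first term and its increments are at least $A(p-q)$. We can therefore fix $A$ so large that, for all $k\ge1$, we have $M_{k+1}\ge2M_k$, $M_k\ge(\omega+1)i_k$ and
$$L_k-\sum_{i=1}^rw_iL_{k-i}=A\vartheta q^{k+r}\ge C_4k. \tag{25}$$

Take $n_k=i_k$, and write $u_k=u_{k,i_k}$ for the last vector in $V_k$. Let $\alpha_k=\sigma2^{-k}M_k^{-s}$. With numbers $c_{k,i}\in(0,1]$ to be fixed in Step 3, define
$$K(x)h=\sum_{k\ge1}\sum_{1\le i<i_k}c_{k,i}\,\langle u_{\lceil i/m\rceil},x\rangle\big(\langle u_{k,i+1},h\rangle u_{k,i}-\langle u_{k,i},h\rangle u_{k,i+1}\big), \tag{26}$$
$$F(x)=Dx+K(x)x-\sum_{k\ge1}M_k^{-1}\alpha_ku_{k,1}.$$
Then $J(x)h=Dh+K(x)h+K(h)x$. By (24), $\|F(0)\|_{s+1}\le2^{s+1}\sigma\le\rho$.

*Step 2: tameness.* The operator $K(x)$ maps each $V_k$ into itself and vanishes on the complement of these spaces. On $V_k$ it is the difference of a weighted shift and its transpose. So it is skew-symmetric, with norm at most $2\|x\|_0$. By (24),
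$$\|K(x)h\|_t\le2^{t+1}\|x\|_0\|h\|_t,\qquad t\ge0. \tag{27}$$
This gives parts (i) and (ii) of Definition 1.1.

By skew-symmetry, $M_k^{-1}I+K(x)$ has an inverse of norm at most $M_k$ on $V_k$, for every $x$. Hence
$$\|(D+K(x))^{-1}g\|_t\le2^t\|g\|_{t+1},\qquad t\ge0. \tag{28}$$
The equation $J(x)h=g$ can be written as
$$h=(D+K(x))^{-1}(g-K(h)x).$$
If $\|x\|_1<1/8$, then by (27) and (28) the right-hand side is a contraction in $h\in X_0$ with constant $1/2$. Its fixed point satisfies $\|h\|_0\le2\|g\|_1$. Applying (27) and (28) once more gives
$$\|h\|_t\le2^t\|g\|_{t+1}+2^{2t+3}\|x\|_{t+1}\|g\|_1.$$
This proves (6), and hence (a).

*Step 3: the solution.* If $i<i_k$, then $\lceil i/m\rceil<k$. So the restriction of $K(x)$ to $V_k$ depends only on the components of $x$ in $V_1,\dots,V_{k-1}$. Thus $F(x)=0$ determines the components of $x$ in $V_1,V_2,\dots$ successively and uniquely, and the remaining component is zero. The component in $V_k$ has $X_0$-norm at most $\alpha_k$. Hence there is a unique zero $x^*$, and $\|x^*\|_s\le2^s\sigma\le1/16$. This proves (b).

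Write $z_k=\langle u_k,x^*\rangle$. Suppose that $z_1,\dots,z_{k-1}$ have been found and are positive. For $1\le i<i_k$, set
$$c_{k,i}=\min\Big\{1,\frac1{M_kz_{\lceil i/m\rceil}}\Big\},\qquad g_i=M_kc_{k,i}z_{\lceil i/m\rceil}=\min\{1,M_kz_{\lceil i/m\rceil}\}.$$
The component of $x^*$ in $V_k$ is $\sum_i\xi_iu_{k,i}$, where, with $g_{i_k}=0$,
$$\xi_1+g_1\xi_2=\alpha_k,\qquad\xi_i+g_i\xi_{i+1}-g_{i-1}\xi_{i-1}=0\quad(2\le i\le i_k).$$
Define $\lambda_{i_k}=0$ and $\lambda_i=g_i/(1+g_{i+1}\lambda_{i+1})$ for $i<i_k$. Then $g_i/2\le\lambda_i\le g_i\le1$, and the system is solved by $\xi_1=\alpha_k/(1+g_1\lambda_1)$ and $\xi_{i+1}=\lambda_i\xi_i$. Therefore
$$z_k=\xi_{i_k}\ge2^{-i_k}\alpha_k\prod_{l=1}^{k-1}\min\{1,M_kz_l\}^m>0. \tag{29}$$
The numbers $c_{k,i}$ and $z_k$ obtained in this way do not depend on the choice of the orthonormal vectors.

*Step 4: the size of $z_k$.* We show by induction that $z_k\ge\exp(-L_k)$. We have $L_{k-r}\le\log M_k\le L_{k-r}+1$ and $i_k\le mk$. Since $\{L_k\}$ is increasing, (29) and the induction hypothesis give
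$$\begin{aligned}\log(1/z_k)&\le C_4k+sL_{k-r}+m\sum_{l=1}^{k-1}\max\{0,L_l-L_{k-r}\}\\&\le C_4k+sL_{k-r}+m\sum_{i=1}^{r-1}(L_{k-i}-L_{k-r})\\&=C_4k+\sum_{i=1}^rw_iL_{k-i}.\end{aligned}$$
By (25), this is at most $L_k$. The argument includes the case $k=1$, in which the product in (29) is empty.

*Step 5: the choice of the vectors.* The terms of (26) with second index $i'$ involve only vectors of level at most $i'+1$, because $u_{\lceil i'/m\rceil}$ has level at most $i'$.

Let $x$ be orthogonal to all vectors of level at least $i$. For every $h$, the terms of $K(h)x$ with $i'\ge i$ vanish. So $F(x)$ and the operator $h\mapsto K(h)x$ involve only vectors of level at most $i$.

Suppose in addition that $i=i_l$ for some $l$. For $i'\ge i$ we have $\lceil i'/m\rceil\ge l$. Thus $u_{\lceil i'/m\rceil}$ has level at least $i$ and is orthogonal to $x$, and the terms of $K(x)$ with $i'\ge i$ vanish as well. Hence $J(x)$ involves only vectors of level at most $i$.

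Lemma 4.2 now provides vectors for which $\langle u_k,x_k\rangle=0$ for all $k$. Consequently
$$\|x_k-x^*\|_0\ge z_k\ge\exp(-Ap^{k+r}).$$
Finally, $F(x)=(D+K(x))(x-x^*)+K(x-x^*)x^*$. By (27) and (28),
$$\|x-x^*\|_0\le\|F(x)\|_1+4\|x^*\|_1\|x-x^*\|_0.$$
Since $\|x^*\|_1\le1/16$, we get $\|x-x^*\|_0\le2\|F(x)\|_1$. This proves (c). $\square$

Theorems 3.2 and 4.3 show that, for $v=1$, the optimal worst-case R-order of $m$-step methods is exactly $p$. Reaching $\|F_k\|_1\le\epsilon$ takes $\log_p\log(1/\epsilon)+O(1)$ iterations in the worst case, and Algorithm 2.2 attains this count.

We now turn to the threshold (4) for general $v$.

**Theorem 4.4.** *Let $0<v\le1$, $0<s<1/v$ and $m\ge1$. For every $m$-step method and every $\rho>0$, there is an $(s,v)$-tame map $F$, with $a=0$, $b=1$, $\kappa=2^{s+2}$ and $\|F(0)\|_{s+1}\le\rho$, that has a unique zero $x^*\in U\cap X_s$ and for which the iterates satisfy*
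$$\|x_k-x^*\|_0\ge\exp(-Ck),\qquad k\ge1,$$
*with some constant $C>0$.*

**Proof.** Let $\chi(\xi)=2\xi^2/(1+\xi^2)$. Then $\chi(0)=\chi'(0)=0$, $\chi(1)=1$, $|\chi'|\le2$ and $|\chi''|\le4$. Hence $|\chi'(\xi)-\chi'(\xi')|\le4|\xi-\xi'|^v$.

Take $\sigma$ as in the preceding proof, $n_k=k$, $M_k=2^{Ak}$ and $\alpha_{k,i}=\sigma2^{-k}4^{-i}M_k^{-s}$. Since $sv<1$, we can choose the integer $A$ so large that, for all $k\ge1$,
$$M_k\ge(\omega+1)k,\qquad M_k^{-1}\alpha_{k,k}^{-v}=\sigma^{-v}8^{kv}M_k^{sv-1}\le1.$$
Define
$$F(x)=Dx-\sum_{k\ge1}M_k^{-1}\Big(\alpha_{k,1}u_{k,1}+\sum_{1\le i<k}\alpha_{k,i+1}\,\chi\Big(\frac{\langle u_{k,i},x\rangle}{\alpha_{k,i}}\Big)u_{k,i+1}\Big).$$
Solving successively for the coefficients of $u_{k,1},u_{k,2},\dots$ shows that $x^*=\sum_k\sum_{i\le k}\alpha_{k,i}u_{k,i}$ is the unique zero. By (24), $\|x^*\|_s\le2^s\sigma<1$ and $\|F(0)\|_{s+1}\le\rho$.

The map acts separately on each $V_k$. Its derivative there is $M_k^{-1}(I-S_k(x))$, where $S_k(x)$ is a weighted shift with weights $\frac14\chi'(\langle u_{k,i},x\rangle/\alpha_{k,i})$. Thus
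$$\|S_k(x)\|\le\tfrac12,\qquad M_k^{-1}\|S_k(x)-S_k(y)\|\le M_k^{-1}\alpha_{k,k}^{-v}\|x-y\|_0^v\le\|x-y\|_0^v.$$
These bounds are uniform in $k$. By (24), $F$ is continuously differentiable from $X_t$ to $Y_t$ for $0\le t\le s+1$, and
$$\|(J(x)-J(y))h\|_t\le2^t\|x-y\|_0^v\|h\|_t,\qquad\|J(x)^{-1}g\|_t\le2^{t+1}\|g\|_{t+1}.$$
So $F$ is $(s,v)$-tame with the stated constants.

If $x$ is orthogonal to all vectors of level at least $i$, then $F(x)$ and $J(x)$ involve only vectors of level at most $i$, because $\chi(0)=\chi'(0)=0$. By Lemma 4.2, we can arrange that $x_k$ is orthogonal to $u_{i_k,i_k}$ for all $k$. Then
$$\|x_k-x^*\|_0\ge\alpha_{i_k,i_k}\ge\sigma\,2^{-(3+As)mk},$$
which is the required bound. $\square$

## 5. Conclusions

For tame equations with loss of derivatives, the Hölderian error bound has the exponent $\gamma=s/(s+1)$, and the inequality $\gamma(1+v)>1$ marks the threshold for superlinear convergence. Above the threshold, and for a small smooth initial residual, a modified trust region method with scaled norms converges with the R-order $p$ given by (7). For Lipschitz Jacobians, this order is optimal among deterministic $m$-step methods.

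We do not claim that $p$ is optimal when $v<1$, and we have not treated the borderline case $sv=1$ or randomized methods. The convergence theorem is local, and it gives a solution in $X_t$ for all $t<s$ rather than in $X_s$. It would be interesting to combine the optimal order with endpoint regularity of the kind obtained in [2], and with a ratio test that ensures global convergence.
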